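# The Minimax Exponent of Response Regret for Randomized Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Response regret, introduced by Zinkevich, charges an agent in a repeated game for the short-term effects of its actions on the other agent. It is known that this regret can be driven to zero. In this paper, we determine how fast. Fix the numbers of actions $n,m\ge2$ and a discount factor $\gamma\in(0,1)$, and let the agent use any distribution over deterministic behaviors. In the worst case over games and opponents, the optimal external and swap response regret after $T$ time steps are both $T^{-\alpha}$ up to logarithmic factors, where
$$\alpha=\min\left\{\frac12,\ \frac{\ln(1/\gamma)}{\ln(nm/\gamma)}\right\}.$$
If the agent must randomize independently at each history, the external result is unchanged, and we obtain an exponent of at least $\alpha/2$ for swap response regret. We also give an achievable variant of swap response regret for agents that tremble. Two agents minimizing it converge to the set of subgame perfect correlated equilibria, where beliefs off the path of play come from perturbing both the actions and the referee's distribution.

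## Introduction

An agent that faces the same opponent many times should care about how that opponent reacts. Zinkevich (Zin05) captured this by comparing the agent to a robot that takes its place at a random time step and plays for a short while. He showed that an agent can eventually match every such robot, even one that hears what the agent would have done, and that two such agents approach the correlated equilibria of the repeated game. He also pointed out two difficulties: convergence is slow, and the equilibria may rest on threats that are not credible. How slow must convergence be, and can the threats be made credible?

We first fix the definitions, discuss earlier work, and state the rates. We then build an opponent that forces external response regret, and an agent whose swap response regret matches this bound. Finally, we turn to subgame perfection and to the questions that remain.

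## Fundamentals of Response Regret

### Repeated Bimatrix Games

The action sets are $A_1=\{0,\dots,n-1\}$ and $A_2=\{0,\dots,m-1\}$, with $n,m\ge2$. The utilities $u_1,u_2$ are scaled to lie in $[0,1]$, and $\ell=1-u_1$ is the first agent's **loss**. The discount factor is $\gamma\in(0,1)$.

Let $H$ be the set of finite histories of joint actions. For a history $h$, write $h_t$ for its $t$th joint action, $h_{t,i}$ for agent $i$'s part of that action, and $h(t)$ for its first $t$ joint actions. A **behavior** is a function $\sigma_i:H\to\Delta(A_i)$. Its continuation after $g$ is $\sigma_{i,g}(x)=\sigma_i(g\circ x)$.

Throughout, $\delta\in(0,1)$. The positive constants $C$ and $c$ depend only on $n,m,\gamma$ and may change from line to line.

### Behaviors and Their Realizations

A **randomized agent** draws a deterministic behavior $s:H\to A_1$ from some distribution, independently of its opponent, and follows it. We use two ways of turning a behavior $p$ into a randomized agent.

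- The **independent realization** draws $s(g)$ from $p(g)$ independently for every $g\in H$.
- The **guarded realization** draws $s$ in the same way. It plays $s(g)$ if all of the first agent's actions in $g$ agree with $s$, and plays $0$ otherwise.

Both generate the same play. However, the guarded agent remembers its coins, so it notices when someone else has moved in its place.

### The Robot and the Referee

Suppose that deterministic behaviors $s$ and $\sigma_2$ generate $h$. In **trial** $t$, a **robot** $\phi$ replaces the first agent after $h(t-1)$. Before each move it receives the **suggestion** $s(g)$, where $g$ is the whole current history. It chooses its action as a function of the suggestions and joint actions seen during the trial. It is not told $t$ or $h(t-1)$.

Let $h^{t,\phi}_k$ be the $k$th joint action of this trial. An omniscient builder, who knows $s$ and $\sigma_2$, picks the best robot. The **swap response regret** is
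$$R^{\rm swap}_T=\max_\phi\frac1T\sum_{t=1}^T\ \sum_{k=1}^{T-t+1}\gamma^{k-1}\Big(u_1(h^{t,\phi}_k)-u_1(h_{t+k-1})\Big).\tag{1}$$
The **external response regret** $R^{\rm ext}_T$ allows only robots that ignore the suggestions. Thus $R^{\rm ext}_T\le R^{\rm swap}_T$, and $R^{\rm ext}_T$ is the same for both realizations. Extending the inner sum to infinity changes (1) by at most $1/((1-\gamma)^2T)$.

Now imagine a referee who draws a pair of deterministic behaviors from a distribution $\mathcal D$, and at each time step privately tells each agent its next action. The distribution is an **$\varepsilon$-correlated equilibrium** if neither agent can gain more than $\varepsilon$ in expected discounted utility by disobeying while the other obeys.

If $s_1$ and $s_2$ generate $h$, let $\mathcal D_T$ be uniform over the $T$ **balls** $(s_{1,h(t-1)},s_{2,h(t-1)})$, $1\le t\le T$. The first agent's best gain under $\mathcal D_T$ is exactly (1) with an infinite inner sum.

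## Motivation for a Rate

Theorems 2 and 3 of (Zin05) state that each regret can be made to vanish, uniformly over opponents. They give no rate. We know of no earlier polynomial upper bound or matching lower bound, although we have not been able to consult the thesis (Zin04), which is cited there for a proof.

Rates are known for other notions of regret against responsive opponents, but those notions require assumptions on the opponent. Policy regret is studied under bounded memory (ADT12). The repeated policy regret of (LOYZ26) also leads to certain subgame perfect equilibria, under conditions on memory and on how quickly strategies vary. We make no assumption about the opponent.

The closest methods come from extensive-form games with bandit feedback (KMMV21; BJMY22; FMK+23). Deviators who keep hearing suggestions appear in (MDL+21; SMB22), and deviators who lose them after disobeying appear in (vSF08). In that literature the game is reset, and the comparison starts at the reset. Our robot may arrive in the middle of any plan the agent is carrying out, and then listen to the rest of that plan.

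Our upper bound borrows several ideas. Geometric restarts turn discounted values into undiscounted ones, as in (XDV22). Our learner adapts implicit exploration (Neu15; KMMV21) and balanced learning rates (BJMY22; FMK+23) to geometric stopping. We handle suggestions with stationary distributions, as in (BM07), applied to the conditional distribution of a private state.

Define
$$\alpha(D)=\min\left\{\frac12,\ \frac{\ln(1/\gamma)}{\ln(D/\gamma)}\right\}.$$

**Theorem 1** *Fix an $n\times m$ game and $\gamma\in(0,1)$.*

*(a) There is a behavior whose guarded realization has the following property. For every $\sigma_2:H\to A_2$ and every $\delta$, with probability at least $1-\delta$,*
$$R^{\rm ext}_T\le R^{\rm swap}_T\le C\,T^{-\alpha(nm)}\ln^5(2T/\delta)\qquad\text{for all }T\ge1.$$

*(b) There is a behavior whose independent realization has the same property with $\alpha(n^2m)$ in place of $\alpha(nm)$.*

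**Theorem 2** *For all $n,m\ge2$ and $\gamma\in(0,1)$, there is an $n\times m$ game with the following property. For every sufficiently large $T$ and every randomized agent, some $\sigma_2:H\to A_2$ forces*
$$E\big[R^{\rm ext}_T\big]\ge c\,T^{-\alpha(nm)}(\ln T)^{-\log_2(1/\gamma)}.$$

Regret is at most $1/(1-\gamma)$, so taking $\delta=1/T$ turns Theorem 1 into a bound on the expectation. Hence $\alpha(nm)$ is the exact minimax exponent of both regrets for randomized agents. For instance, with two actions each and $\gamma=2/3$, it is $\ln(3/2)/\ln6\approx0.226$.

For swap response regret with independent realizations, observe that $\alpha(n^2m)\ge\alpha(nm)/2$. The two exponents are equal when $\gamma n^2m\le1$. We do not know whether part (b) is tight otherwise.

## External Response Regret

In this section, we prove Theorem 2. We use the game $u_1(a_1,a_2)=\mathbf 1[a_2\ne0]$, shown below for $n=m=2$. The second agent's utility plays no role.

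**Game 1: The Gift Game**

| | 0 | 1 |
|---|---|---|
| **0** | 0,0 | 1,0 |
| **1** | 0,1 | 1,1 |

Imagine that the opponent runs a lottery with one ticket for each history of length $k$. Each ticket has a secret and can be used once. The agent loses on average when it bets, while the robot knows the secrets and wins about $\gamma^k$ per trial. To stop the robot, the agent must use up about $(nm)^k$ tickets. The exponent comes from balancing $(nm)^k$ against $\gamma^kT$.

**Proof of Theorem 2.** It suffices to give a random opponent, since one of its realizations forces at least the average regret. In this game, the first step of a trial gives the robot and the agent the same utility, so we ignore that step.

*The lottery.* Set
$$\kappa=\frac{\ln(1/\gamma)}{\ln(nm/\gamma)},\qquad k=\left\lceil\frac{\ln T}{\ln(nm/\gamma)}\right\rceil,\qquad r=\lceil\log_2(2k)\rceil+2,\qquad M=k+3+r.$$
The opponent draws a tape $z_1,z_2,\dots$ of uniform elements of $A_2$. For each **ticket** in $(A_1\times A_2)^k$, it draws a uniform **secret** in $\{0,1\}^2$. All draws are independent.

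A history **ends in a bet** if its length is at least $M$ and the first agent's last $r$ actions are all 1. Split its last $M$ steps into blocks of lengths $k,2,1,r$. The joint actions in the first block are the ticket, and the first agent's actions in the second block are the guess. The bet is **fresh** if no shorter prefix ends in a bet with the same ticket.

After a fresh bet, the opponent plays 1 if the guess equals the secret, and 0 otherwise. After any other history of length $j$, it plays $z_{j+1}$.

*The agent.* The tape has mean utility $\bar u=1-1/m\ge1/2$. Given $s$ and $h(j)$, the symbol $z_{j+1}$ is uniform, and so is the secret of any ticket not used in a proper prefix. A fresh bet therefore wins with probability at most $1/4$, and
$$E[u_1(h_{j+1})]\le\bar u-\tfrac14P\big(h(j)\text{ ends in a fresh bet}\big).$$
Let $B$ be the number of fresh bets among $h(1),\dots,h(T-1)$. Every term in the next sum is nonnegative, and keeping those with $j=t+1$ gives
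$$\sum_{t=1}^T\sum_{j=t+1}^T\gamma^{j-t}\big(\bar u-E[u_1(h_j)]\big)\ge\frac\gamma4E[B].\tag{2}$$

*The robot.* Let $W$ be the set of words in $A_1^k$ without $r-2$ consecutive ones. A union bound gives $|W|\ge(1-k2^{-(r-2)})n^k\ge n^k/2$. Put $\nu=|W|m^k$.

Choose $w\in W$ uniformly and independently of everything else. The builder does at least as well as the robot that plays the following, in order:

1. the action 0;
2. the word $w$;
3. the secret of the ticket formed while it played $w$;
4. the action 0, followed by $r$ ones;
5. the action 0 forever.

Whatever preceded the trial, this robot completes exactly one bet, at its step $M+1$. The opponent thus follows the tape at every step after the first, except possibly step $M+2$.

In trial $t$, the robot's ticket consists of $w$ and $z_{t+1},\dots,z_{t+k}$. It is uniform on a set of size $\nu$ and independent of $h(t-1)$. At most $B$ tickets were used in $h(t-1)$, so the bet is fresh with probability at least $(1-E[B]/\nu)^+$. A fresh bet gives the robot utility $1=\bar u+1/m$ at step $M+2$. Otherwise that step has conditional mean $\bar u$.

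For large $T$ we have $T-M-1\ge T/2$, so step $M+2$ is counted in at least half of the trials. Together with (2), this gives
$$T\,E[R^{\rm ext}_T]\ \ge\ \frac\gamma4E[B]+\frac{T\gamma^{M+1}}{2m}\Big(1-\frac{E[B]}\nu\Big)^+\ \ge\ \min\Big\{\frac{\gamma\nu}4,\ \frac{T\gamma^{M+1}}{2m}\Big\}.$$
By the choice of parameters, $\nu\ge T^{1-\kappa}/2$, $\gamma^k\ge\gamma T^{-\kappa}$, and $\gamma^r\ge\gamma^3(2k)^{-\log_2(1/\gamma)}$. This proves the theorem when $\kappa\le1/2$.

*The case $\kappa>1/2$.* Now let the $z_j$ be independent uniform bits. The opponent begins with 0. At time $j\ge2$, it plays 1 if the first agent's previous action was $z_{j-1}$, and 0 otherwise.

Time step $j\ge2$ has total weight $\omega_j=\sum_{t<j}\gamma^{j-t}\ge\gamma$. The agent's expected weighted utility is at most $\frac12\sum_j\omega_j$. The better of the robots "always 0" and "always 1" receives $\frac12\sum_j\omega_j+\frac12|X|$, where $X=\sum_j\omega_j(2z_{j-1}-1)$.

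Since $E[X^4]\le3E[X^2]^2$, Hölder's inequality gives $E|X|\ge\sqrt{E[X^2]/3}$. Hence $T\,E[R^{\rm ext}_T]\ge\gamma\sqrt{(T-1)/12}$. ∎

## Learning from Trials

To match the lower bound, the agent will run trials of its own. In this section, we show how to learn from them. Suggestions are drawn afresh from an arbitrary behavior $p$, called the **advisor**. The opponent $\sigma_2:H\to\Delta(A_2)$ may also randomize.

### Three Formats

We treat three formats of trial at once. In each, the robot sees the joint actions that are actually played. Let $\tau_t=1/\ln(t+2)$.

| Format | Suggestions shown | Action played at time $t$ | $D$ |
|---|---|---|---|
| guarded | through the step at which the robot first disobeys | the robot's choice | $nm$ |
| open | all | the robot's choice | $n^2m$ |
| trembling | all | the choice, replaced with probability $\tau_t$ by a uniform action | $n^3m$ |

Fix a format and write $\alpha=\alpha(D)$. A **node** $I$ of depth $k$ records everything that the robot has seen and chosen before its $k$th choice. A robot maps nodes to actions. Let $\mathcal I_k(\phi)$ be the set of nodes of depth $k$ whose recorded choices agree with $\phi$.

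Given the history at which a trial starts, let $\rho(I)$ be the product of the conditional probabilities of the observations in $I$. Let $\lambda(I,a)$ be $\rho(I)$ times the expected immediate loss of choosing $a$ at $I$. The expected discounted loss of $\phi$ is
$$\Lambda(\phi)=\sum_{k\ge1}\gamma^{k-1}\sum_{I\in\mathcal I_k(\phi)}\lambda(I,\phi(I)).$$

**Lemma 3** *There are weights $q(I)\in(0,1]$, depending only on the format, such that for every trial, every $\phi$ and every $k$,*
$$\sum_{I\text{ of depth }k}q(I)\rho(I)=1,\qquad\sum_{I\in\mathcal I_k(\phi)}\frac1{q(I)}\le k^3D^k.$$

**Proof.** We choose a randomized robot and let $q(I)$ be the product of its probabilities for the choices in $I$. It reaches $I$ with probability $q(I)\rho(I)$, which gives the equality.

In the open and trembling formats, let it choose uniformly, so that $1/q(I)=n^{k-1}$. The set $\mathcal I_k(\phi)$ has at most $n^km^{k-1}$ elements in the first case and $n^k(nm)^{k-1}$ in the second. The inequality follows.

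In the guarded format, if it has obeyed so far, let it obey at step $j$ with probability $j/(j+1)$ and otherwise choose uniformly among the other actions. After disobeying, it chooses uniformly.

At most $n^km^{k-1}$ nodes of $\mathcal I_k(\phi)$ record no disobedience, and each has $1/q(I)=k$. At most $n^jm^{k-1}$ record a first disobedience at step $j<k$, and each has $1/q(I)\le j(j+1)n^{k-j}$. The sum is at most
$$n^km^{k-1}\Big(k+\sum_{j<k}j(j+1)\Big)\le k^3(nm)^k.\qquad∎$$

For $N\ge1$, put $K=K(N)=\max\{1,\lceil\alpha\ln N/\ln(1/\gamma)\rceil\}$. Then
$$\gamma^K\le N^{-\alpha},\qquad r_k:=\sqrt{(\gamma D)^kN}\le CN^{1-\alpha}\quad\text{for }k\le K.\tag{3}$$
To check the second inequality, observe that $\gamma D\le1$ implies $\alpha=1/2$. If $\gamma D>1$, then $K\le1+\ln N/\ln(D/\gamma)$, so $(\gamma D)^K\le\gamma D\,N^{1-2\alpha}$.

### Episodes of Geometric Length

An **episode** is a trial stopped after an independent number $G$ of steps, where $P(G\ge k)=\gamma^{k-1}$. Consider $N$ successive episodes, each starting from a history determined by what happened earlier. Let $\Lambda_e(\phi)$ be the expected discounted loss of $\phi$ from the start of episode $e$.

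**Lemma 4** *There is a learner, depending on $N$ but not on $p$, $\sigma_2$ or $\delta$, with the following property. With probability at least $1-\delta$, for all $N'\le N$ and all $\phi$, its total undiscounted loss in the first $N'$ episodes is at most*
$$\sum_{e\le N'}\Lambda_e(\phi)+CN^{1-\alpha}\ln^5(2N/\delta).$$

**Proof.** *The learner.* For a node of depth $k\le K$, set $\eta(I)=q(I)D^k/r_k$. The learner keeps numbers $L(I,a)$, initially zero. Working backward from depth $K$, with $V=0$ at greater depths, it computes
$$Q(I,a)=L(I,a)+\sum_{I'\text{ child of }(I,a)}V(I'),\qquad V(I)=-\frac1{\eta(I)}\ln\Big(\frac1n\sum_ae^{-\eta(I)Q(I,a)}\Big).$$
During an episode it chooses $a$ at $I$ with probability $\pi(a|I)\propto e^{-\eta(I)Q(I,a)}$. Beyond depth $K$, it chooses 0.

Let $(I_k,a_k,\ell_k)$, for $k\le J=\min\{G,K\}$, be the nodes, choices and losses of the episode. Write $\pi_k=\pi(a_k|I_k)$, $\eta_k=\eta(I_k)$ and $\mu_k=\pi_1\cdots\pi_k$, with $\mu_0=1$. After the episode, the learner adds $\hat\ell_k=\ell_k/(\mu_k+\eta_k)$ to $L(I_k,a_k)$.

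*The potential.* Let $\Phi$ be the sum of $V$ over nodes of depth 1. Initially $\Phi=0$. Since $V(I)\le Q(I,a)+(\ln n)/\eta(I)$ for every $a$, at all times and for every $\phi$,
$$\Phi\le\sum_{k\le K}\sum_{I\in\mathcal I_k(\phi)}\Big(L(I,\phi(I))+\frac{\ln n}{\eta(I)}\Big).\tag{4}$$

Suppose that an episode increases $Q(I_k,a_k)$ by $d_k$ and $V(I_k)$ by $\Delta_k$. It then increases $\Phi$ by $\Delta_1$. With $\Delta_{J+1}=0$, we have
$$d_k=\hat\ell_k+\Delta_{k+1},\qquad\Delta_k=-\frac1{\eta_k}\ln\big(1-\pi_k+\pi_ke^{-\eta_kd_k}\big).$$
These quantities are nonnegative. Jensen's inequality gives $\Delta_k\le\pi_kd_k$. The inequalities $\ln y\le y-1$ and $1-e^{-y}\ge y-y^2/2$ give $\Delta_k\ge\pi_kd_k-\eta_k\pi_kd_k^2/2$.

Put $v_k=\mu_kd_k$ and $v_{J+1}=0$. The upper bound on $\Delta_{k+1}$ gives $v_k\le1+v_{k+1}$, so $v_k\le K$. The lower bounds on $\Delta_k$ give
$$v_k-\mu_{k-1}\Delta_k\le\min\Big\{K,\frac{\eta_kK^2}{2\mu_k}\Big\}\le K^2\min\{1,\eta_k/\mu_k\}.$$
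Summed over $k$, the left side telescopes to $\sum_k\mu_k\hat\ell_k-\Delta_1$. Also $\ell_k-\mu_k\hat\ell_k\le\min\{1,\eta_k/\mu_k\}$. Therefore
$$\sum_{k\le J}\ell_k\le\Delta_1+2K^2Z,\qquad Z:=\sum_{k\le J}\min\{1,\eta_k/\mu_k\}\in[0,K].\tag{5}$$

*Concentration.* We use Ville's inequality in the following form. If $X_e$ is adapted, $x_e$ is determined by the past, and $E[e^{X_e}\mid\text{past}]\le e^{x_e}$, then with probability at least $1-\delta$ every partial sum of $X_e-x_e$ is at most $\ln(1/\delta)$. We apply it three times.

First, let $\mu(I,a)$ be the product of the learner's probabilities for the choices leading to and including $(I,a)$. An episode visits a pair $(I,a)$ of depth $k\le K$ with conditional probability $\gamma^{k-1}\rho(I)\mu(I,a)$. By Lemma 3,
$$E[Z\mid\text{past}]\le n\sum_{k\le K}\gamma^{k-1}\sum_{I\text{ of depth }k}\rho(I)\eta(I)=\frac n{\gamma N}\sum_{k\le K}r_k.$$
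Apply Ville's inequality to $Z/K$, using $e^y\le1+2y$ on $[0,1]$. By (3), with probability at least $1-\delta$,
$$\sum_{e\le N}Z_e\le CKN^{1-\alpha}+K\ln(1/\delta).\tag{6}$$

Second, fix $(I,a)$ of depth $k$, and let $X_e$ be $\eta(I)$ times the increase of $L(I,a)$ in episode $e$. For $y\in[0,1]$,
$$\frac{\eta y}{\mu+\eta}\le\frac{\eta y/\mu}{1+\eta y/\mu}\le\ln(1+\eta y/\mu).$$
Hence $E[e^{X_e}\mid\text{past}]\le1+\eta(I)\gamma^{k-1}\lambda_e(I,a)$. There are at most $e^{CK}$ pairs $(I,a)$. So with probability at least $1-\delta$, for all pairs and after any number $N'$ of episodes,
$$L(I,a)\le\sum_{e\le N'}\gamma^{k-1}\lambda_e(I,a)+\frac{C\ln(2N/\delta)}{\eta(I)}.$$
Lemma 3 gives $\sum_{I\in\mathcal I_k(\phi)}1/\eta(I)\le k^3r_k$. Substituting in (4) and using (3), we get, for every $\phi$,
$$\Phi\le\sum_{e\le N'}\Lambda_e(\phi)+CK^4N^{1-\alpha}\ln(2N/\delta).\tag{7}$$

Third, an episode loses at most $(G-K)^+$ beyond depth $K$. Since $G$ is memoryless, $E[\gamma^{-(G-K)^+/2}]\le1+C\gamma^K$. With probability at least $1-\delta$, these losses total at most $C(N\gamma^K+\ln(1/\delta))$.

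Sum (5) over the episodes, insert (6) and (7), and add the losses beyond depth $K$. Since $N\gamma^K\le N^{1-\alpha}$ and $K\le C\ln(2N)$, replacing $\delta$ by $\delta/3$ proves the lemma. ∎

### Choosing the Robot in Hindsight

The builder picks the robot after all coins have been tossed, so we need concentration for all robots at once.

**Lemma 5** *Let $(\mathcal F_j)$ be a filtration. Suppose that $Y_{t,k}(\phi)\in[-1,1]$ is $\mathcal F_{t+k-1}$-measurable, has mean zero given $\mathcal F_{t-1}$, and depends on $\phi$ only through its choices on $\mathcal I_1(\phi),\dots,\mathcal I_k(\phi)$. Then with probability at least $1-\delta$, for all $T$ and $\phi$,*
$$\sum_{t\le T}\sum_{k\ge1}\gamma^{k-1}Y_{t,k}(\phi)\le CT^{1-\alpha}\ln(2T/\delta).$$

**Proof.** Lemma 3 implies $|\mathcal I_j(\phi)|\le j^3D^j$. Thus at most $n^{2k^3D^k}$ robots need to be distinguished at depth $k$.

Fix $T$, $k$, $\phi$ and a residue class of $t$ modulo $k$. Within this class the $Y_{t,k}(\phi)$ are martingale differences. By Azuma's inequality, their sum over $t\le T$ exceeds $\sqrt{2Tz}$ with probability at most $e^{-z}$.

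Take $z=2k^3D^k\ln n+\ln(4k^3T^2/\delta)$. A union bound over robots, classes, $k$ and $T$ leaves a failure probability of at most $\delta$. Outside this event, the depths $k\le K(T)$ contribute at most
$$C\sqrt{\ln(2T/\delta)}\sum_{k\le K(T)}k^{5/2}\gamma^{k/2}\sqrt{(\gamma D)^kT}.$$
The remaining depths contribute at most $T\gamma^{K(T)}/(1-\gamma)$. Apply (3) with $N=T$ to both terms. ∎

## Swap Response Regret

Lemma 4 competes with robots that listen to a given advisor. In swap response regret, the advisor is the agent itself. We resolve this circularity by finding an advisor that the learner, seen from outside, imitates exactly.

Let the agent choose $s(g)$ at each history $g$. In the trembling format, its choices tremble just as a robot's do. Let $h$ be the resulting play.

Write $\lambda^s_{t,k}(\phi)$ for the expected loss at step $k$ of a trial of $\phi$ from $h(t-1)$, with the deterministic advisor $s$ held fixed. Put $\Lambda^s_t(\phi)=\sum_k\gamma^{k-1}\lambda^s_{t,k}(\phi)$. Define $\lambda^p_{t,k}$ and $\Lambda^p_t$ in the same way for an advisor $p$. The regret in the given format is
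$$R_T=\sup_\phi\frac1T\sum_{t\le T}\big(\Lambda^s_t(\mathrm{obey})-\Lambda^s_t(\phi)\big),\tag{8}$$
where $\mathrm{obey}$ is the robot that follows every suggestion.

**Theorem 6** *In each format, there is a behavior $p$ whose independent realization $s$ has the following property. For every $\sigma_2:H\to\Delta(A_2)$ and every $\delta$, with probability at least $1-\delta$, we have $R_T\le CT^{-\alpha(D)}\ln^5(2T/\delta)$ for all $T$.*

**Proof.** Write $\mathcal E_T=T^{1-\alpha}\ln^5(2T/\delta)$.

*Step 1: an auxiliary player.* Fix any advisor $p$. The auxiliary player sets $\chi_1=1$ and privately draws independent bits $\chi_2,\chi_3,\dots$ with mean $1-\gamma$. It starts a new episode at every time $t$ with $\chi_t=1$, and draws its suggestions privately from $p$. It groups the episodes into blocks of sizes $N=1,2,4,\dots$ and runs a new copy of the learner in each block.

Apply Lemma 4 to the block of size $N$ with failure probability $\delta/(2N)$. Episodes begun by time $T$ lie in blocks with $N\le T$, and losses are nonnegative. Thus, with probability at least $1-\delta$, for all $T$ and $\phi$,
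$$\sum_{t\le T}\ell(h_t)\le\sum_{t\le T}\chi_t\Lambda^p_t(\phi)+C\mathcal E_T.$$

The quantity $\lambda^p_{t,k}(\phi)$ is determined before $\chi_t$ is drawn. Apply Lemma 5 with $Y_{1,k}=0$ and $Y_{t,k}(\phi)=(\chi_t-(1-\gamma))\lambda^p_{t,k}(\phi)$ for $t\ge2$, where $\mathcal F_j$ contains everything through time $j$. With probability at least $1-2\delta$,
$$\frac1{1-\gamma}\sum_{t\le T}\ell(h_t)\le\sum_{t\le T}\Lambda^p_t(\phi)+C\mathcal E_T\qquad\text{for all }T,\phi.\tag{9}$$
Observe that, for given $p$ and $\sigma_2$, the event (9) depends only on the public history $h$.

*Step 2: the advisor.* We define $p(g)$ by induction on the length of $g$. Suppose that $g$ has length $t-1$. The player's private record consists of $\chi_1,\dots,\chi_t$ and its earlier suggestions and choices.

The joint probability of a record and the event $h(t-1)=g$ involves $p$ only at proper prefixes of $g$. It involves $\sigma_2$ only through a factor that is the same for all records. Therefore the conditional distribution of the record given $g$ is already determined, and is the same for every opponent under which $g$ has positive probability.

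Let $M_g(b,a)$ be the probability, averaged over this distribution, that the player chooses $a$ when the next suggestion drawn is $b$. This is a stochastic matrix. Choose $p(g)$ to be a stationary distribution:
$$p(g)M_g=p(g).$$
If $g$ has probability zero against every opponent, choose $p(g)$ arbitrarily.

Given $g$, the new suggestion is independent of the record. The player's choice therefore has conditional distribution $p(g)M_g=p(g)$. By induction, against every opponent, the auxiliary player generates the same distribution of public histories as the independent realization $s$ of $p$. Hence (9) holds with probability at least $1-2\delta$ when $s$ plays.

*Step 3: from $p$ to $s$.* Let $\mathcal F_j$ be generated by $h(j)$ and the values of $s$ on histories shorter than $j$. Given $\mathcal F_{t-1}$, the remaining values of $s$ are independent draws from $p$, and a trial never visits the same history twice. So Lemma 5 applies to $Y_{t,k}=\lambda^p_{t,k}-\lambda^s_{t,k}$. With probability at least $1-\delta$,
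$$\sum_{t\le T}\Lambda^p_t(\phi)\le\sum_{t\le T}\Lambda^s_t(\phi)+C\mathcal E_T\qquad\text{for all }T,\phi.\tag{10}$$

Next, let $\mathcal F_j$ be generated by $h(j)$ and all of $s$. The actual play after $h(t-1)$ is distributed as a trial of the obedient robot. Apply Lemma 5 to $\lambda^s_{t,k}(\mathrm{obey})-\ell(h_{t+k-1})$ and to its negative. The sum $\sum_{t\le T}\sum_k\gamma^{k-1}\ell(h_{t+k-1})$ is within $C$ of $\frac1{1-\gamma}\sum_{t\le T}\ell(h_t)$. So with probability at least $1-2\delta$,
$$\Big|\sum_{t\le T}\Lambda^s_t(\mathrm{obey})-\frac1{1-\gamma}\sum_{t\le T}\ell(h_t)\Big|\le C\mathcal E_T\qquad\text{for all }T.\tag{11}$$
Combine (9), (10) and (11), and replace $\delta$ by $\delta/5$. ∎

**Proof of Theorem 1.** For a deterministic opponent and the open format, (8) is (1) with an infinite inner sum. This proves (b).

For (a), take $p$ and $s$ from Theorem 6 in the guarded format, and let the agent use the guarded version of $s$. The play is unchanged. A robot hears the suggestions of $s$ through its first disobedience, and hears only 0 afterward. It therefore acts as some guarded-format robot with advisor $s$. Hence $R^{\rm swap}_T\le R_T+C/T$. ∎

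**Corollary 7** *If both agents independently use the guarded realizations of Theorem 1(a) for their own utilities, then with probability at least $1-\delta$, for all $T$, the distribution $\mathcal D_T$ is a $CT^{-\alpha(nm)}\ln^5(2T/\delta)$-correlated equilibrium.*

**Proof.** Apply Theorem 1(a) to each agent with failure probability $\delta/2$, conditioning on the other agent's realization. Extending the trials to infinity adds at most $C/T$. ∎

## Subgame Perfect Correlated Equilibria

Corollary 7 says nothing about incentives after a deviation. Zinkevich asked whether some achievable variant of swap response regret leads to subgame perfect correlated equilibria. Such an equilibrium requires beliefs after unexpected actions, which (Zin05) does not specify. We obtain them from trembles, following (Sel75).

### Beliefs after a Deviation

Suppose that the referee draws $(s_1,s_2)$ from $\mathcal D$, and that the history is now $x$, of length $k$. The first agent has heard the suggestions $\beta=(s_1(x(0)),\dots,s_1(x(k-1)))$, which it may or may not have followed. It assumes that the second agent obeys, except for trembles of probability $\tau\in(0,1)$. Its belief is thus $\mathcal D$ reweighted by
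$$w=\prod_{j=1}^k\Big((1-\tau)\,\mathbf 1\big[x_{j,2}=s_2(x(j-1))\big]+\frac\tau m\Big),$$
and then conditioned on $\beta$.

A deviation after $x$ selects an open-format robot $\psi_\beta$ for each $\beta$. Let $f(\psi)$ be the discounted utility of the selected robot from $x$ onward minus that of obedience, both without trembles. Define
$$\mathrm{gain}_1(\mathcal D,\tau,x)=\sup_\psi\frac{E_{\mathcal D}[w\,f(\psi)]}{E_{\mathcal D}[w]},$$
and define $\mathrm{gain}_2$ symmetrically.

Pairs of deterministic behaviors form a compact metrizable space in the product topology. We call $\mathcal D$ a **subgame perfect correlated equilibrium** if there are distributions $\mathcal D^{(j)}\to\mathcal D$, converging weakly, and positive numbers $\tau^{(j)}\to0$, such that $\mathrm{gain}_i(\mathcal D^{(j)},\tau^{(j)},x)\to0$ for both agents and every $x\in H$.

Along a subsequence, the reweighted distributions converge for all $x$. Since $f(\psi)$ is continuous in $(s_1,s_2)$, no deviation after any history is profitable in expectation under the limits. These limits follow Bayes' rule whenever the other agent's part of $x$ has positive probability under $\mathcal D$.

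The definition lets the referee's distribution be perturbed along with the actions, in the spirit of (Mye86). We do not claim perfection with the limiting distribution held fixed, as studied in (MG21).

### Trembling Response Regret

A **trembling agent** is a randomized agent whose choice at time $t$ is replaced with probability $\tau_t$ by a uniform action. Its **trembling response regret** $R^{\rm tr}_T$ is (8) in the trembling format. It **minimizes** this regret if, against every $\sigma_2:H\to\Delta(A_2)$, almost surely $R^{\rm tr}_T=o(\tau_T^j)$ for every $j$.

The regret must therefore vanish faster than the probability of any fixed sequence of trembles. A polynomial rate provides this.

**Theorem 8** *Fix a bimatrix game and $\gamma\in(0,1)$.*

*(a) Some trembling agent minimizes trembling response regret.*

*(b) Suppose that two independent trembling agents both minimize it. Form $\mathcal D_T$ from their behaviors $s_1,s_2$ before trembles and the history $h$ actually played. Then almost surely $\mathrm{gain}_i(\mathcal D_T,\tau_T,x)\to0$ for both agents and every $x\in H$. In particular, every limit point of $\mathcal D_T$ is a subgame perfect correlated equilibrium in the sense above.*

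**Proof.** Part (a) follows from Theorem 6, since $\alpha(n^3m)>0$ and $\delta$ is arbitrary.

For (b), condition on $s_2$. The second agent, together with its trembles, is then a behavior. So almost surely the first agent has $R^{\rm tr}_T=o(\tau_T^j)$ for every $j$. Fix an outcome where this holds.

Fix $x$ of length $k$, a sequence $\beta\in A_1^k$, and an open-format robot $\psi$. Let $w_t$ be the weight of ball $t$ with $\tau=\tau_T$. Let $S$ be the set of $t\le T$ whose balls suggest $\beta$ along $x$, and let $f_t$ be the gain of $\psi$ after $x$ in ball $t$. Put
$$v=\prod_{j=1}^k\Big((1-\tau_T)\,\mathbf 1[x_{j,1}=\beta_j]+\frac{\tau_T}n\Big).$$

Build a trembling-format robot $\phi$ as follows. It obeys for $k$ steps. If it has then seen the history $x$ and the suggestions $\beta$, it switches to $\psi$, showing $\psi$ the later suggestions and the joint actions actually played. Otherwise it continues to obey.

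For $t\notin S$, this robot never switches. For $t\in S$,
$$\Lambda^{s_1}_t(\mathrm{obey})-\Lambda^{s_1}_t(\phi)=\gamma^kP_tf'_t.$$
Here $P_t$ is the probability that an obedient trial begins with $x$, and $f'_t$ is the gain of $\psi$ after $x$ when trembles continue. Hence
$$\sum_{t\in S}P_tf'_t\le\gamma^{-k}\,T\,R^{\rm tr}_T.$$

The probability $P_t$ is the product $vw_t$ with $\tau_T$ replaced by $\tau_{t+j-1}$ in the $j$th factors. A tremble occurs within the first $j$ steps after $x$ with probability at most $2j\tau_t$, so $|f'_t-f_t|\le C\tau_t$. Both gains are at most $1/(1-\gamma)$ in absolute value.

Let $T_0=\lceil T\tau_T^{2k+1}\rceil$. Since $\ln T_0/\ln T\to1$, we have $\tau_t/\tau_T\to1$ uniformly for $T_0<t\le T+k$. Therefore $P_t=(1+o(1))vw_t$ and $f'_t=f_t+o(1)$, uniformly in $\psi$ and in $t\in S$ with $t>T_0$. Bounding each earlier term by a constant gives
$$v\sum_{t\in S}w_tf_t\le\gamma^{-k}\,T\,R^{\rm tr}_T+CT_0+o(1)\,v\sum_{t\le T}w_t.$$

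Divide by $v\sum_{t\le T}w_t$, which is at least $T(\tau_T^2/(nm))^k$. Every term on the right then tends to zero, uniformly in $\psi$. Summing over the $n^k$ values of $\beta$ shows that $\mathrm{gain}_1(\mathcal D_T,\tau_T,x)\to0$. The argument for the second agent is symmetric. ∎

## Future Work

### Independent Coins

For swap response regret with independent realizations, the optimal exponent lies between $\alpha(n^2m)$ and $\alpha(nm)$. The gap measures what a robot might learn from suggestions heard after it has disobeyed. We do not know whether an opponent can force those suggestions to be useful.

### Computation and Particular Games

Our bounds count time steps. The advisor in Theorem 6 averages over all private records, and we have no efficient way to compute it. Also, Theorem 2 concerns the worst game of each size. A particular game, such as the Prisoner's Dilemma, may allow a better exponent.

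## Conclusion

For a fixed game size and discount factor, response regret can be made polynomially small against every opponent. For agents that may use any distribution over deterministic behaviors, external and swap response regret have the same worst-case exponent, $\min\{1/2,\ln(1/\gamma)/\ln(nm/\gamma)\}$. A polynomial rate also lets trembling agents learn how to act after rare histories, which gives convergence to subgame perfect correlated equilibria in the sense defined here.

## References

(ADT12) R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.

(BJMY22) Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. arXiv:2202.01752.

(BM07) A. Blum and Y. Mansour. From external to internal regret. *JMLR* 8:1307–1324, 2007.

(FMK+23) C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. arXiv:2212.12567.

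(KMMV21) T. Kozuno, P. Ménard, R. Munos, and M. Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. arXiv:2106.06279.

(LOYZ26) M. Liu, A. Ozdaglar, T. Yu, and K. Zhang. Regret minimization with adaptive opponents in repeated games. arXiv:2606.06486.

(MDL+21) D. Morrill, R. D'Orazio, M. Lanctot, J. R. Wright, M. Bowling, and A. Greenwald. Efficient deviation types and learning for hindsight rationality in extensive-form games. arXiv:2102.06973.

(MG21) A. Marchesi and N. Gatti. Trembling-hand perfection and correlation in sequential games. arXiv:2012.06528.

(Mye86) R. Myerson. Multistage games with communication. *Econometrica* 54, 1986.

(Neu15) G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NIPS, 2015.

(Sel75) R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 1975.

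(SMB22) Z. Song, S. Mei, and Y. Bai. Sample-efficient learning of correlated equilibria in extensive-form games. arXiv:2205.07223.

(vSF08) B. von Stengel and F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Mathematics of Operations Research* 33, 2008.

(XDV22) W. Xu, S. Dong, and B. Van Roy. Posterior sampling for continuing environments. arXiv:2211.15931.

(Zin04) M. Zinkevich. *Theoretical Guarantees for Algorithms in Multi-Agent Settings*. PhD thesis, Carnegie Mellon University, 2004.

(Zin05) M. Zinkevich. Response regret. AAAI Fall Symposium on Coevolutionary and Coadaptive Systems, 2005.
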